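# Minimax Hypothesis Testing with Trust Values and Any Proportion of Malicious Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fusion Center (FC) receives one binary report and one stochastic trust value from each of $N$ robots, at most $M$ of which are malicious. Cavorsi, Akgün, Yemini, Goldsmith, and Gil minimized the worst-case error over two-stage rules, which become useless above a critical proportion of malicious robots. We minimize over all decision rules. For every $M<N$, the minimax error is within constant factors of $e^{-NE}/\sqrt{1+NE}$, where $E=E(M/N)$ is the value of a small convex program, and an $\mathcal O(N)$-time test attains this order. The constants do not depend on $N$ or $M$. The exponent is positive at every proportion below one, and reliable detection is possible if and only if $(N-M)/\sqrt N\to\infty$. When $M/N\to1$ we find the minimax error up to a factor $1+o(1)$. We also determine the order of the minimax error when malicious robots can observe trust values, and we give a test that needs no bound on $M$.

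## I. Introduction

We study a team of robots that report to a Fusion Center (FC) whether an event has occurred. Some of the robots are malicious. Each report comes with a *trust value*, a noisy physical indication of whether its sender is legitimate, obtained for example from a wireless fingerprint. Under a Sybil attack the malicious senders may far outnumber the legitimate ones, so it is important to know how few legitimate robots the FC can work with.

Cavorsi et al. [1] introduced this model and the *Two Stage Approach* (2SA). The 2SA discards robots with suspicious trust values and applies a likelihood ratio test to the others. Their Theorem 1 shows that its tuning minimizes the worst-case error among rules of this form, up to a discretization. They prove exponential decay of the error when the retained legitimate robots greatly outnumber the retained malicious ones. They also observe a critical proportion of malicious robots above which the 2SA ignores all reports. For an unknown proportion they propose the *Adversarial Generalized Likelihood Ratio Test* (A-GLRT).

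We remove the restriction on the form of the rule. Our *Additive Score Test* (AST) is minimax among all rules up to a constant factor, uniformly in the number $N$ of robots and the bound $M<N$ on the number of malicious ones (Theorem 1). Its error exponent is positive at every proportion below one, even if the malicious robots collude. If only $\lambda\sqrt N$ robots are guaranteed to be legitimate, the minimax error converges to an explicit Gaussian expression, and the AST attains this limit (Theorem 2). In this regime the test gives *negative* weight to suspicious robots, so that the malicious reports nearly cancel on average.

Theorem 1 also covers attackers who see the trust values. Against them a critical proportion does exist, and we find it in closed form. In the original model, the 2SA fails above this same proportion, as does every rule that is monotone in the reports. If the trust likelihood ratio takes at least three values, the 2SA is exponentially suboptimal at every proportion in $(0,1)$.

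Finally, when $M$ is unknown, a *Signed Vote* attains the optimal exponent up to a constant factor (Theorem 3). In contrast, the error of the A-GLRT can tend to one.

## II. Related Works

Without trust values, a malicious half of the network can blind the FC [2], [3]. Trust values were used to tolerate a malicious majority in consensus [4] and then in detection [1]. We know of no earlier minimax result over all decision rules for the model of [1].

The closest work on fundamental limits is by Chen and Wang [5]. They find optimal tests and error exponents for anonymous groups of sensors with known sizes and distributions, and apply them to Byzantine sensors. We use their reduction to the histogram of the observations, and identity (6) below has the form of their generalized divergence. In our setting the group sizes and the attack are unknown. We also determine the error probability itself, including regimes where its exponent vanishes.

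Minimax testing through least favorable distributions goes back to Huber [6]. Additive tests obtained from convex programs are developed in [7], and [8] treats adaptively chosen distributions. Recent finite-sample results on composite and contaminated testing include [9], [10]. Our construction follows the convex approach, and our upper bound uses the change of measure of Bahadur and Rao [11]. The main additional work is a matching lower bound and control of both bounds as $M/N\to1$.

The observation that reports from suspect nodes remain informative appears in [12]. Signed weights that cancel a contaminating class in expectation are known from learning with noisy labels [13]. The Signed Vote applies that idea to trust values.

## III. Problem Formulation

The hypotheses $\mathcal H_0,\mathcal H_1$ have prior probabilities $\pi_0,\pi_1>0$, and $\tau=\log(\pi_0/\pi_1)$. From robot $i$ the FC obtains $X_i=(\alpha_i,Y_i)$, consisting of a trust value and a report. This pair lies in $\mathcal X=\mathcal A\times\{0,1\}$, and we put $d=|\mathcal X|$. At most $M<N$ robots are malicious, and $L=N-M$.

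**Definition 1 (Legitimate robot).** Under $\mathcal H_h$, the legitimate reports are i.i.d. $\mathrm{Ber}(q_h)$ and independent of all trust values. The FC knows $q_0=P_{\rm FA,L}\in(0,\frac12)$ and $q_1=1-P_{\rm MD,L}\in(\frac12,1)$.

**Assumption 1.** The set $\mathcal A$ is finite. The trust values are independent of each other and of the hypothesis. They have law $p_{\rm L}$ for legitimate robots and $p_{\rm M}$ for malicious robots. These laws are known, strictly positive, and distinct.

A legitimate robot therefore has law $P_h=p_{\rm L}\otimes\mathrm{Ber}(q_h)$. We write
$$\Lambda(a)=\frac{p_{\rm L}(a)}{p_{\rm M}(a)},\quad \Lambda_{\max}=\max_a\Lambda(a),\quad \chi^2=\sum_a p_{\rm M}(a)(\Lambda(a)-1)^2,\quad \Delta=q_1-q_0 .$$

**Definition 2 (Attack).** An attack consists of a fixed set of at most $M$ malicious robots and a reporting strategy.

- In a *blind* attack, the vector of malicious reports has an arbitrary law under each hypothesis. Given the hypothesis, it is independent of the trust values and the legitimate reports.
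- In an *aware* attack, it is any randomized function of the hypothesis, all trust values, and the legitimate reports.

The worst case in [1] is taken over *i.i.d. attacks*. These are the blind attacks whose reports under $\mathcal H_h$ are i.i.d. $\mathrm{Ber}(r_h)$, with $r_0,r_1\in[0,1]$. Our lower bounds for blind attacks use only i.i.d. attacks, so Theorems 1–3 also hold for the worst case of [1].

For a measure $G$ and a function $u$ on $\mathcal X$, let $G[u]=\sum_xG(x)u(x)$. The tilt of a law $G$ by $u$ is $G^u=Ge^u/G[e^u]$. We write $\|\cdot\|$ for the maximum norm, $D$ for the Kullback–Leibler divergence, and $Q$ for the standard Gaussian tail. Unless stated otherwise, the positive constants $c,C$ depend only on $(p_{\rm L},p_{\rm M},q_0,q_1,\pi_0)$. They may change from line to line.

### A. The objective of the FC

A decision rule $\phi:\mathcal X^N\to[0,1]$ gives the probability of choosing $\mathcal H_1$. For a class of attacks, define
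$$\overline P_{\rm e}(\phi)=\sup_{\text{attacks}}\big(\pi_0P_{\rm FA}+\pi_1P_{\rm MD}\big),\qquad P^*(N,M)=\inf_\phi\overline P_{\rm e}(\phi),$$
where $P_{\rm FA}$ and $P_{\rm MD}$ are the error probabilities of $\phi$ under $\mathcal H_0$ and $\mathcal H_1$.

**Problem 1.** Determine $P^*(N,M)$ and find a tractable rule that approaches it.

**Problem 2.** Find a rule that does not use $M$ and whose worst-case error tends to zero whenever $P^*(N,M)$ does.

## IV. Additive Score Test

### A. Additive Score Test Algorithm

The AST compares $\sum_if(X_i)$ with $\tau$, where the score $f$ optimizes a worst-case Chernoff bound.

For $\kappa:\mathcal A\to\{0,1\}$, let $W_\kappa$ be the law of $(\alpha,\kappa(\alpha))$ with $\alpha\sim p_{\rm M}$. For blind attacks, only the two constant maps $\kappa$ are *admissible*. For aware attacks, all maps are. Let $\mathcal W$ be the convex hull of the admissible $W_\kappa$. In the blind case, $\mathcal W=\{p_{\rm M}\otimes\mathrm{Ber}(r):r\in[0,1]\}$.

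For $m\in[0,1)$ define
$$\psi_h(u)=\max_{0\le\mu\le m,\ W\in\mathcal W}\big\{(1-\mu)\log P_h[e^u]+\mu\log W[e^u]\big\}.\tag{1}$$
It suffices to take $\mu\in\{0,m\}$ and $W=W_\kappa$. Thus $\psi_h$ is a maximum of finitely many smooth convex functions. Also, $\psi_h(u+t)=\psi_h(u)+t$ for constants $t$.

Given $f\in\mathbb R^{\mathcal X}$ and $s\in(0,1)$, put $f_0=sf$ and $f_1=-(1-s)f$, and let
$$E=E(m)=\sup_{f,s}\ \min\{-\psi_0(f_0),-\psi_1(f_1)\}.\tag{2}$$
With $p=\min_{h,x}P_h(x)$ we have $\psi_h(u)\ge\max u+\log p$. Hence $0\le E\le\log(1/p)$. Clearly $E$ is nonincreasing in $m$.

Adding a suitable constant to $f$ equalizes the two terms in (2) without changing $(1-s)\psi_0(f_0)+s\psi_1(f_1)$. Substituting $u=s(1-s)f$ gives
$$E=\sup_{u,s}\Big\{-(1-s)\,\psi_0\Big(\frac u{1-s}\Big)-s\,\psi_1\Big(-\frac us\Big)\Big\}.\tag{3}$$
Perspectives of convex functions are convex, so (3) is a concave maximization in $d+1$ variables.

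**Lemma 1.** *The supremum in (2) is attained. If $E=0$, we take $f=0$ and $s=\frac12$. For any maximizer there are a law $T$ and pairs $(\mu_h,W_h)$ attaining (1) at $u=f_h$ such that, with $U_h=P_h^{f_h}$ and $V_h=W_h^{f_h}$, the following hold for $h=0,1$:*
$$\psi_h(f_h)=-E,\qquad T[f]=0,\tag{4}$$
$$T=(1-\mu_h)U_h+\mu_hV_h,\tag{5}$$
$$E=(1-\mu_h)D(U_h\|P_h)+\mu_hD(V_h\|W_h).\tag{6}$$

*Proof.* Suppose $E>0$, and consider pairs $(f,s)$ with objective at least $E/2$. They satisfy $f_h\le\log(1/p)$ and $\min f_h\le-E/2$. Evaluating $f_1$ at a minimizer of $f_0$ gives $(1-s)E/(2s)\le\log(1/p)$. The same holds with $s$ and $1-s$ exchanged. So $s$ stays away from $0$ and $1$, the score $f$ is bounded, and a maximizer exists.

Now let $E\ge0$. The sets $\mathcal C_0=\{u:\psi_0(u)<-E\}$ and $\mathcal C_1=\{u:\psi_1(-u)<-E\}$ are nonempty, open, and convex. Their cones of positive multiples are disjoint, since a common point would give a value larger than $E$ in (2). By separation, there is $T\ne0$ with $T[u]\le0$ on $\mathcal C_0$ and $T[u]\ge0$ on $\mathcal C_1$. The set $\mathcal C_0$ is closed under decreasing a coordinate, so $T\ge0$, and we normalize $T$ to be a law. Shifting $u$ by constants yields
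$$T[u]\le\psi_h(u)+E\qquad\text{for all }u\text{ and }h.$$

At the maximizer, $T[f_h]\le\psi_h(f_h)+E\le0$. Since $f_1$ is a negative multiple of $f_0$, (4) follows. Thus $T$ is a subgradient of $\psi_h$ at $f_h$. It is therefore a convex combination of the gradients $(1-\mu)P_h^{f_h}+\mu W_\kappa^{f_h}$ of the active functions in (1).

All active pairs with $\mu>0$ have the same value of $W_\kappa[e^{f_h}]$, so mixing them commutes with tilting. This gives a maximizing pair $(\mu_h,W_h)$ satisfying (5). Finally, (6) follows from (4), (5), and $D(G^u\|G)=G^u[u]-\log G[e^u]$. ∎

We will also need an upper bound on $E$. Suppose that $\mu\le m$, that $W'_h\in\mathcal W$, and that the laws $V'_h$ make $T'=(1-\mu)P_h+\mu V'_h$ independent of $h$. The Gibbs inequality $\log W[e^u]\ge V[u]-D(V\|W)$ gives $\psi_h(f_h)\ge T'[f_h]-D(V_h'\|W_h')$. One of $T'[f_0]$ and $T'[f_1]$ is nonnegative, so
$$E\le\max_hD(V'_h\|W'_h).\tag{7}$$

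**Lemma 2.** *For blind attacks, $E(m)>0$ for all $m<1$. For aware attacks, $E(m)>0$ if and only if*
$$m<m^*:=\frac{\Lambda_{\max}\Delta}{1+\Lambda_{\max}\Delta}.$$

*Proof.* If $E=0$, then (5) says that $(1-\mu_h)P_h+\mu_hW_h$ does not depend on $h$. Comparing trust marginals gives $\mu_0=\mu_1=\mu$. Comparing the masses at $(a,1)$ gives
$$(1-\mu)\Lambda(a)\Delta=\mu\,\frac{W_0(a,1)-W_1(a,1)}{p_{\rm M}(a)}.$$
In the blind case the right side is constant in $a$, while the left side is not, a contradiction. In the aware case the right side is at most $\mu$, so $m\ge\mu\ge m^*$.

Conversely, consider the following aware strategy. Under $\mathcal H_1$, a malicious robot reports $0$. Under $\mathcal H_0$, it reports $1$ with probability $\Lambda(\alpha_i)/\Lambda_{\max}$. At $\mu=m^*$ the two mixtures coincide, so (7) gives $E(m)=0$ for $m\ge m^*$. ∎

The next lemma identifies the optimal score when nearly all robots may be malicious. Define
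$$g(a,y)=(\Lambda(a)-1)(2y-1),\qquad \overline W=p_{\rm M}\otimes\mathrm{Ber}(\tfrac12).$$
For every $W=p_{\rm M}\otimes\mathrm{Ber}(r)$,
$$W[g]=0,\qquad W[g^2]=\chi^2,\qquad P_h[g]=\chi^2(2q_h-1).\tag{8}$$

**Lemma 3.** *Consider blind attacks, let $\varepsilon=1-m\to0$, and put $\theta=\varepsilon\Delta$. For any choice of the objects in Lemma 1,*
$$E=\tfrac12\theta^2\chi^2+O(\varepsilon^3),\qquad f_0=\theta g+o(\varepsilon),\qquad f_1=-\theta g+o(\varepsilon).$$
*Moreover, $s\to\frac12$ and $V_h\to\overline W$. For small $\varepsilon$, we have $\mu_0=\mu_1=m$ and*
$$\log P_h[e^{f_h}]\le-c\varepsilon,\qquad \log W_\kappa[e^{f_h}]=o(\varepsilon).\tag{9}$$

*Proof.* *a) The exponent.* By (8) and Taylor expansion,
$$\psi_0(\theta g)=-\varepsilon\theta\chi^2(1-2q_0)+\tfrac12\theta^2\chi^2+O(\varepsilon^3).$$
The same expansion holds for $\psi_1(-\theta g)$ with $2q_1-1$ in place of $1-2q_0$. These two numbers sum to $2\Delta$. Hence (3) with $s=\frac12$ gives $E\ge\frac12\theta^2\chi^2-O(\varepsilon^3)$.

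For the reverse inequality, put $\bar q=(q_0+q_1)/2$ and $\eta_h=\varepsilon(q_h-\bar q)/m$. For small $\varepsilon$, define the laws
$$W'_h=p_{\rm M}\otimes\mathrm{Ber}(\tfrac12-\eta_h),\qquad V'_h(a,y)=W'_h(a,y)-\eta_h\,p_{\rm M}(a)g(a,y).$$
Then $\varepsilon P_h+mV'_h=\varepsilon\,p_{\rm L}\otimes\mathrm{Ber}(\bar q)+m\overline W$ for both $h$. Also, $D(V'_h\|W'_h)=2\eta_h^2\chi^2+O(\varepsilon^3)$ and $|\eta_h|=\theta/(2m)$. Now apply (7).

*b) The proportions.* Let $\varepsilon_h=1-\mu_h\ge\varepsilon$. By (6), $D(U_h\|P_h)=O(\varepsilon)$, so the oscillation of $f_h$ tends to zero. Since $T[f_h]=0$, we get $\|f_h\|\to0$. Evaluating $T[g]$ with both decompositions (5) gives
$$\mu_0V_0[g]-\mu_1V_1[g]=(1+o(1))\chi^2\big(\varepsilon_0(1-2q_0)+\varepsilon_1(2q_1-1)\big).\tag{10}$$
By (6), (8), and Pinsker's inequality, $\mu_hV_h[g]=O(\varepsilon)$. Hence $\varepsilon_h=O(\varepsilon)$, and
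$$V_0[g]-V_1[g]\ge(2+o(1))\theta\chi^2.$$

*c) The score.* Let $\zeta_h=e^{f_h}/W_h[e^{f_h}]-1$. Then $\|\zeta_h\|\to0$ and $V_h[g]=W_h[g\zeta_h]$. Furthermore, $D(V_h\|W_h)=(\frac12+o(1))W_h[\zeta_h^2]$, so (6) gives $W_h[\zeta_h^2]\le(1+o(1))\theta^2\chi^2$. Expanding the squares,
$$W_0[(\zeta_0-\theta g)^2]+W_1[(\zeta_1+\theta g)^2]\le(4+o(1))\theta^2\chi^2-2\theta\big(V_0[g]-V_1[g]\big)\le o(\varepsilon^2).\tag{11}$$
The left side is nonnegative, so $V_0[g]-V_1[g]=2\theta\chi^2+o(\varepsilon)$. Then (10) and $\varepsilon_h\ge\varepsilon$ force $\varepsilon_h=\varepsilon+o(\varepsilon)$.

Write $W_h=p_{\rm M}\otimes\mathrm{Ber}(r_h)$. Evaluating $T[\Lambda-1]$ by (5), (11), and Cauchy–Schwarz gives
$$\varepsilon\chi^2+\theta\chi^2(2r_0-1)=\varepsilon\chi^2-\theta\chi^2(2r_1-1)+o(\varepsilon).$$
Thus $r_0+r_1\to1$. Since $T-W_h\to0$ for both $h$, also $r_0-r_1\to0$. Therefore $W_h$, $V_h$, and $T$ all tend to $\overline W$.

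As $\overline W$ has full support, (11) gives $\zeta_0=\theta g+o(\varepsilon)$ and $\zeta_1=-\theta g+o(\varepsilon)$ pointwise. The function $f_h$ differs from $\log(1+\zeta_h)$ by a constant. This constant is $o(\varepsilon)$ because $T[f_h]=0$ and $T[g]\to0$. The expansions of $f_h$ follow, and they imply $s\to\frac12$. Together with (8) they give (9), which forces $\mu_h=m$ in (1). ∎

**Algorithm 1 (Additive Score Test).** *Input:* the model, the attack class, $m=M/N$, and $X_1,\dots,X_N$.

1. Find a maximizer $(u,s)$ of (3).
2. If $E=0$, set $f=0$. Otherwise set $f=\frac{u}{s(1-s)}+\psi_1(-\frac us)-\psi_0(\frac u{1-s})$.
3. Return $\mathcal H_1$ if $\sum_if(X_i)\ge\tau$, and $\mathcal H_0$ otherwise.

The first two steps are performed once, offline. Each decision then takes $\mathcal O(N)$ additions.

### B. Error Bounds for the Additive Score Test

We use two classical facts.

**(F1) Berry–Esseen inequality [14].** Consider a sum of independent variables, each within $b$ of its mean, with total variance $\sigma^2>0$. Its distribution function is uniformly within $b/\sigma$ of the Gaussian one with the same mean and variance.

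**(F2) Multinomial local limit theorem.** Let $\gamma_G$ be the density, in $d-1$ coordinates, of the centered Gaussian vector with covariance $\operatorname{diag}(G)-GG^{\mathsf T}$. By Stirling's formula, the count vector of $k$ independent draws from $G$ equals $n$ with probability
$$(1+o(1))\,k^{-(d-1)/2}\,\gamma_G\big((n-kG)/\sqrt k\big)\qquad(k\to\infty).$$
For fixed $c,\rho>0$, this is uniform over laws with $\min G\ge c$ and integer vectors $n$ with sum $k$ and $\|n-kG\|\le\rho\sqrt k$.

Call an attack *pure* if, under each hypothesis, every malicious robot reports $\kappa_i(\alpha_i)$ for some admissible $\kappa_i$. To bound the errors of an additive test, it suffices to consider pure attacks. In the blind case, we condition on the malicious reports. In the aware case, it is pointwise worst to maximize $f(\alpha_i,\cdot)$ under $\mathcal H_0$ and to minimize it under $\mathcal H_1$.

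Under a pure attack and $\mathcal H_h$, the $X_i$ are independent. Let $S_h=\sum_if_h(X_i)$ and $K_h=\log\mathbb Ee^{S_h}$. Let $\sigma_h^2$ be the variance of $S_h$ after the law of every $X_i$ has been tilted by $f_h$.

**Lemma 4.** *The following hold uniformly over $m\in[0,1)$ in the blind case and $m\in[0,m^*]$ in the aware case.*

1. *$\|f_h\|\le C\sqrt E$.*
2. *Either $1-\mu_h\ge c$ and $\min U_h\ge c$, or $\mu_h\ge c$ and $\min V_h\ge c$.*
3. *Every pure attack with at most $mN$ malicious robots has $\sigma_h^2\ge cNE$.*

*Proof.* For blind attacks and $m$ above some $m_1<1$, the claims follow from Lemma 3, since $g$ has positive variance under $P_h$ and under both $W_\kappa$. It remains to treat $m\le m_1$, where we take $m_1=m^*$ in the aware case.

By (4), $f_h\le\log(1/p)$ and $\max f_h\ge0$, and $p\le P_h[e^{f_h}]\le1$. If $\mu_h>0$, optimality in (1) also gives $W_h[e^{f_h}]\ge P_h[e^{f_h}]$. Suppose $f_h(x)<0$. Then $f_{1-h}(x)>0$, and the two decompositions (5) give
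$$(1-m_1)p\le T(x)\le e^{f_h(x)}/p .$$
Hence $\|f_h\|\le C$ and $\min U_h\ge c$, which proves claim 2.

By (6) and Pinsker's inequality, $\|U_h-P_h\|\le C\sqrt E$. Since $f_h-\log(U_h/P_h)$ is constant, the oscillation of $f_h$ is at most $C\sqrt E$. The oscillation is at least $\|f_h\|$ because $T[f_h]=0$. This proves claim 1.

Finally, $D(G^u\|G)=\int_0^1t\operatorname{Var}_{G^{tu}}(u)\,dt\le\|u\|^2/2$, so (6) gives $E\le\|f_h\|^2/2$. There are at least $(1-m_1)N$ legitimate robots. Each contributes $\operatorname{Var}_{U_h}(f_h)\ge c\|f_h\|^2$ to $\sigma_h^2$, which proves claim 3. ∎

**Lemma 5.** *Under a pure attack, $K_h\le-NE$, and the AST satisfies*
$$\pi_h\Pr(\text{error}\mid\mathcal H_h)\le\pi_0^{1-s}\pi_1^s\,e^{K_h}\min\Big\{1,\frac{(2\pi)^{-1/2}+4\|f_h\|}{\sigma_h}\Big\}.\tag{12}$$

*Proof.* The bound on $K_h$ follows from (1) and (4). An error implies $S_h\ge u_h$, where $u_0=s\tau$ and $u_1=-(1-s)\tau$. Writing $\widetilde\Pr$ for the tilted law, we have
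$$\Pr(S_h\ge u_h)=e^{K_h-u_h}\int_0^\infty e^{-t}\,\widetilde\Pr(u_h\le S_h\le u_h+t)\,dt .$$
The probability in the integral is at most $1$. By (F1), it is also at most $(t/\sqrt{2\pi}+4\|f_h\|)/\sigma_h$. To conclude, note that $\pi_he^{-u_h}=\pi_0^{1-s}\pi_1^s$. ∎

For the converse, let $M_h=\lfloor\mu_hN\rfloor$. Let $\widetilde{\mathsf P}_h$ be the law of the count vector of $N-M_h$ draws from $U_h$ and $M_h$ draws from $V_h$, all independent. By (5), its mean is within $1$ of $NT$. Put
$$\omega(t)=\min\{\pi_0e^{-st},\pi_1e^{(1-s)t}\},\qquad \Sigma=\sum_n\omega(\langle f,n\rangle)\min_h\widetilde{\mathsf P}_h(n).$$

**Lemma 6.** *Let $m\le M/N$ lie in the range of Lemma 4. Then $P^*(N,M)\ge c\,e^{-NE}\Sigma$. If $\mu_0=\mu_1=M/N$, this holds with $c=1$.*

*Proof.* Under $\mathcal H_h$, choose $M_h$ malicious robots uniformly at random and let them have independent laws $W_h$. In the blind case this is a mixture of i.i.d. attacks. Let $\mathsf P_h$ be the resulting law of the count vector.

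Given the counts, the order of the observations is uniform under both hypotheses. Hence every rule satisfies
$$\pi_0P_{\rm FA}+\pi_1P_{\rm MD}\ge\sum_n\min_h\pi_h\mathsf P_h(n).$$
Each term on the left is at most $\overline P_{\rm e}$. If $M_0=M_1$, the same malicious set can be used under both hypotheses, so their sum is at most $\overline P_{\rm e}$.

Finally, $\mathsf P_h(n)=e^{K'_h-\langle f_h,n\rangle}\widetilde{\mathsf P}_h(n)$, where
$$K'_h=(N-M_h)\log P_h[e^{f_h}]+M_h\log W_h[e^{f_h}].$$
By (4), $|K'_h+NE|\le2\|f_h\|\le C$, and $K_h'=-NE$ when $\mu_hN$ is an integer. ∎

We can now state the main result.

**Theorem 1.** *Consider either blind or aware attacks. For all $0\le M<N$, with $E=E(M/N)$,*
$$c\,\frac{e^{-NE}}{\sqrt{1+NE}}\ \le\ P^*(N,M)\ \le\ \overline P_{\rm e}(\mathrm{AST})\ \le\ C\,\frac{e^{-NE}}{\sqrt{1+NE}} .$$
*In addition, $\overline P_{\rm e}(\mathrm{AST})\le2\max\{\pi_0,\pi_1\}e^{-NE}$. For blind attacks,*
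$$c(1-m)^2\le E(m)\le C(1-m)^2\qquad\text{for all }m\in[0,1),$$
*and consequently $P^*(N,M)\to0$ if and only if $L/\sqrt N\to\infty$.*

*Proof.* The upper bounds follow from Lemmas 4 and 5; when $E=0$, Lemma 5 alone suffices. The bounds on $E(m)$ follow from Lemmas 2 and 3, since $E$ is bounded and nonincreasing.

We turn to the lower bound. In the aware case with $M/N>m^*$, we use the objects of Lemma 1 at $m=m^*$, where $E$ is also zero. The attack with no malicious robots gives $P^*\ge\min\{\pi_0,\pi_1\}p^N$, so we may assume that $N$ is large. By Lemma 6, it suffices to show that $\Sigma\ge c/\sqrt{1+NE}$.

*a) A local bound.* We claim that every integer vector $n$ with sum $N$ and $\|n-NT\|\le2d\sqrt N$ satisfies
$$\widetilde{\mathsf P}_h(n)\ge cN^{-(d-1)/2}.\tag{13}$$
By Lemma 4, one of the two groups consists of $k\ge cN$ draws from a law $G$ with $\min G\ge c$. By Chebyshev's inequality, the count vector $n'$ of the other group is within $\sqrt{2N}$ of its mean with probability at least $\frac12$. For each such $n'$, we have $\|n-n'-kG\|\le C\sqrt k$. Applying (F2) to $n-n'$ proves (13).

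*b) Counting.* Choose distinct points $x_+$ and $x_-$ at which $f$ is largest and smallest. Let $\delta=f(x_+)-f(x_-)$. Since $f=f_0-f_1$, we have $\delta\le C\sqrt E$.

Choose each of the other $d-2$ coordinates $n(x)$ within $\sqrt N$ of $NT(x)$. This can be done in at least $N^{(d-2)/2}$ ways. Put $t=n(x_+)-NT(x_+)$, and let $n(x_-)$ be determined by the total $N$. Because $T[f]=0$,
$$\langle f,n\rangle=\delta(t-t_0),$$
where $t_0$ depends only on the chosen coordinates and $|t_0|\le(d-2)\sqrt N$. If $\delta=0$, take $t_0=0$.

Let $w=\min\{\sqrt N,1+1/\delta\}\ge1$. At least $w$ integer values of $n(x_+)$ satisfy $|t-t_0|\le w$. Each resulting vector satisfies (13) and $|\langle f,n\rangle|\le1+\delta\le C$. Therefore
$$\Sigma\ge c\,N^{(d-2)/2}\,w\,N^{-(d-1)/2}\ge c\min\Big\{1,\frac1{\delta\sqrt N}\Big\}\ge\frac c{\sqrt{1+NE}} .\qquad∎$$

The bound $2\max\{\pi_0,\pi_1\}e^{-NE}$ with the blind exponent persists if the attackers see all data of the legitimate robots. Indeed, conditionally on those data and on the malicious reports, the malicious trust values are still i.i.d. $p_{\rm M}$. Thus $\mathbb Ee^{S_h}\le e^{-NE}$, and Markov's inequality applies.

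### C. Behavior of the Minimax Error as the Legitimate Proportion Vanishes

When nearly all robots may be malicious, the constant factor can be removed. For a standard Gaussian variable $\xi$ and $z>0$, let
$$\Gamma(z)=\pi_0Q\Big(z+\frac\tau{2z}\Big)+\pi_1Q\Big(z-\frac\tau{2z}\Big)=e^{-z^2/2}\,\mathbb E\min\{\pi_0e^{-z\xi},\pi_1e^{z\xi}\}.\tag{14}$$
Both expressions give the Bayes error for testing $\mathcal N(-z,1)$ against $\mathcal N(z,1)$. For equal priors, $\Gamma=Q$. As $z\to\infty$,
$$\Gamma(z)\sim\frac{2\sqrt{\pi_0\pi_1}}{\sqrt{2\pi}\,z}\,e^{-z^2/2}.\tag{15}$$

**Theorem 2.** *Consider blind attacks. Suppose that $L/N\to0$ and $\liminf L/\sqrt N>0$, and put $z=\sqrt{2NE(M/N)}$. Then $z\sim\chi\Delta L/\sqrt N$, and*
$$P^*(N,M)\sim\overline P_{\rm e}(\mathrm{AST})\sim\Gamma(z).$$
*In particular, if $L/\sqrt N\to\lambda\in(0,\infty)$, then $P^*\to\Gamma(\lambda\chi\Delta)$. If instead $L/\sqrt N\to0$, then $P^*\to\min\{\pi_0,\pi_1\}$.*

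*Proof.* Lemma 3 applies with $\varepsilon=L/N$ and gives $z^2\sim N\theta^2\chi^2$. By passing to subsequences, we may assume $z\to z_\infty\in(0,\infty]$.

*a) Upper bound.* Take any sequence of pure attacks. We may assume that their proportions of malicious robots converge.

If the limit is below one, (9) gives $K_h\le-c'L$ for some $c'>0$. Since $z^2=o(L)$ and $L\to\infty$, (12) shows that the error is $o(\Gamma(z))$.

If the limit is one, Lemma 3 and (8) show that the variance of $S_h$ is $(1+o(1))z^2$, both with and without tilting. When $z_\infty=\infty$, (12) and (15) bound the error by $(1+o(1))\Gamma(z)$.

When $z_\infty<\infty$, we have $N\varepsilon^3\to0$, so $K_h=\mathbb ES_h+\frac12\operatorname{Var}S_h+o(1)$. Since $K_h\le-z^2/2$, it follows that $\mathbb ES_h\le-z^2+o(1)$. By (F1) and $s\to\frac12$,
$$P_{\rm FA}\le Q\Big(z+\frac\tau{2z}\Big)+o(1),\qquad P_{\rm MD}\le Q\Big(z-\frac\tau{2z}\Big)+o(1).$$

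*b) Lower bound.* By Lemma 3, $\mu_0=\mu_1=M/N$ for large $N$. Lemma 6 then gives $P^*\ge e^{-z^2/2}\Sigma$.

Fix $b>1$. Under $\widetilde{\mathsf P}_h$, the count vector of the $L=o(N)$ legitimate robots is within $o(\sqrt N)$ of its mean with probability $1-o(1)$. Apply (F2) to the other $M$ draws, whose law tends to $\overline W$. Uniformly for $\|n-NT\|\le(2b+1)\sqrt N$, this gives
$$\widetilde{\mathsf P}_h(n)\ge(1-o(1))\,N^{-(d-1)/2}\,\gamma_{\overline W}\big((n-NT)/\sqrt N\big).$$

The function $\log\omega$ is $1$-Lipschitz, and $\|f\|\to0$. So both $\omega(\langle f,n\rangle)$ and the Gaussian density vary by a factor $1+o(1)$ across each lattice cell in this region. If $Z$ is the Gaussian vector with density $\gamma_{\overline W}$, then
$$\Sigma\ge(1-o(1))\,\mathbb E\big[\omega(\sqrt N\langle f,Z\rangle);\ \|Z\|\le2b\big].$$

Since $f=2\theta g+o(\varepsilon)$, we can write $\sqrt N\langle f,Z\rangle=2z'\xi$, where $\xi$ is standard Gaussian and $z'\sim z$. Decompose $Z=\xi v+Z^\perp$ with $Z^\perp$ independent of $\xi$. The covariance of $Z$ has trace at most one, so $\|v\|\le1$ and $\Pr(\|Z^\perp\|>b)\le b^{-2}$. Thus
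$$\Sigma\ge(1-o(1))(1-b^{-2})\,\mathbb E\big[\omega(2z'\xi);\ |\xi|\le b\big].$$

If $z_\infty<\infty$, the last expectation tends to $\mathbb E[\min\{\pi_0e^{-z_\infty\xi},\pi_1e^{z_\infty\xi}\};|\xi|\le b]$. If $z_\infty=\infty$, the substitution $t=z'\xi$ and dominated convergence show that it is asymptotic to $2\sqrt{\pi_0\pi_1}/(\sqrt{2\pi}\,z)$. Letting $b\to\infty$ and using (14) or (15), we obtain $\liminf P^*/\Gamma(z)\ge1$.

*c) The case $L/\sqrt N\to0$.* The minimax error is nondecreasing in $M$ and is at most $\min\{\pi_0,\pi_1\}$. Its lower limit is therefore at least $\Gamma(\lambda\chi\Delta)$ for every $\lambda>0$. This tends to $\min\{\pi_0,\pi_1\}$ as $\lambda\to0$. ∎

### D. Analyzing the Limits of Monotone and Two-Stage Rules

The 2SA keeps each robot independently with a probability $\nu_N(\alpha_i)$, determined by its threshold and tie-break parameter. Let $b_i\in\{0,1\}$ indicate that robot $i$ is kept. The 2SA chooses $\mathcal H_1$ if $\sum_ib_i\ell(Y_i)\ge\tau$, where
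$$\ell(1)=\log\frac{q_1}{q_0}>0>\ell(0)=\log\frac{1-q_1}{1-q_0}.$$
It is therefore *monotone*, meaning that $\phi$ is nondecreasing in every report. We write $E^{\rm aw}$ for the exponent (2) of the aware class.

**Proposition 1.** *Let $m=M/N$. Under i.i.d. attacks, the smallest worst-case error of a monotone rule is within constant factors of $e^{-NE^{\rm aw}}/\sqrt{1+NE^{\rm aw}}$. If $m>m^*$, every monotone rule has worst-case error at least*
$$\min\{\pi_0,\pi_1\}-e^{-2N(m-m^*)^2}.$$

*Proof.* Against a monotone rule, always reporting the wrong hypothesis is pointwise worst among all aware strategies. This is an i.i.d. attack, so the aware lower bound of Theorem 1 applies.

For the matching upper bound, take an optimal aware score. Whenever $f(a,1)<f(a,0)$, replace both values by $q_0f(a,1)+(1-q_0)f(a,0)$. This number is at least the corresponding $q_1$-average. By Jensen's inequality, neither $P_0[e^{f_0}]$ nor $P_1[e^{f_1}]$ increases. Nor does $\max_yf_h(a,y)$. We obtain an optimal score whose test is monotone, and Theorem 1 applies to it.

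For the last claim, make each robot malicious independently with probability $m^*$, and use the strategy from the proof of Lemma 2. The observations then have the same law under both hypotheses, so the average error is at least $\min\{\pi_0,\pi_1\}$. By Hoeffding's inequality, more than $M$ robots are malicious with probability at most $e^{-2N(m-m^*)^2}$. ∎

The 2SA can also be exponentially suboptimal below $m^*$.

**Proposition 2.** *Suppose that $\Lambda$ takes at least three values. Fix $m\in(0,1)$, let $M=\lfloor mN\rfloor$, and let $E=E(m)$ be the blind exponent. There is $\eta>0$ such that, for large $N$, every tuning of the 2SA has worst-case error at least $e^{-N(E-\eta)}$ under i.i.d. attacks.*

*Proof.* Otherwise, along a subsequence, the error is at most $e^{-N(E-o(1))}$ and $\nu_N\to\nu$. If $\nu\equiv0$, all robots are discarded with probability $e^{-o(N)}$, which contradicts $E>0$. So $\nu\not\equiv0$.

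For a law $G$ on $\mathcal X$, let $G'$ be the law of $(x,b)$, where $x=(a,y)\sim G$ and, given $x$, $b\sim\mathrm{Ber}(\nu(a))$. Let $\mathcal X'$ be the common support of $U_0'$ and $U_1'$, and put $F(x,b)=b\,\ell(y)$.

Let $v$ be a signed measure on $\mathcal X'$ with total mass zero and $v[f]<0$. Consider $\mathcal H_0$ with $\lfloor\mu_0N\rfloor$ malicious robots of law $W_0$, and fix a small $t>0$. By the method of types [15] and (6), the legitimate and malicious groups have empirical laws $U_0'+tv/(1-\mu_0)+o(1)$ and $V_0'+o(1)$ with probability at least
$$\exp\big(-N(E+ts\,v[f]+O(t^2)+o(1))\big).$$
The second group is omitted if $\mu_0=0$. This exponent is smaller than $E$, so we must have $T'[F]+t\,v[F]\le0$. The same argument under $\mathcal H_1$ gives $T'[F]+t\,v[F]\ge0$ when $v[f]>0$.

Since $E>0$, the score $f$ is nonconstant, so both kinds of $v$ exist. Hence $T'[F]=0$, and $v[f]<0$ implies $v[F]\le0$. Together with $T[f]=0$, this gives $F=\beta f$ on $\mathcal X'$ for some $\beta\ge0$. We have $\beta>0$ because $\nu\not\equiv0$. As $f$ does not depend on $b$, the function $\nu$ is $\{0,1\}$-valued, and $\beta f(a,y)=\nu(a)\ell(y)$.

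On the other hand, equating the two decompositions (5) gives
$$e^{f(a,1)}=\frac{A_1\Lambda(a)+B_1}{A_0\Lambda(a)+B_0},$$
where $A_h>0$, $B_h\ge0$, and $B_h=0$ exactly when $\mu_hr_h=0$. Here $W_h=p_{\rm M}\otimes\mathrm{Ber}(r_h)$. The right side is either constant or injective in $\Lambda(a)$. The left side takes at most two values, so it is constant, and $\nu\equiv1$.

Then $f=\ell/\beta$, and optimality in (1) forces $\mu_0=m$, $r_0=1$, and $r_1=0$. Thus $B_0>0=B_1$, and the right side is not constant. This is a contradiction. ∎

## V. Signed Vote

### A. Signed Vote Algorithm

Lemma 3 suggests a rule for Problem 2. The *Signed Vote* (SV) chooses $\mathcal H_1$ if and only if
$$\sum_{i=1}^N(\Lambda(\alpha_i)-1)(2Y_i-1)\ge0 .$$
It uses neither $M$ nor the sensor error probabilities.

**Theorem 3.** *Let $\Delta_0=\min\{1-2q_0,\,2q_1-1\}$. For blind attacks and all $M<N$,*
$$\overline P_{\rm e}(\mathrm{SV})\le\exp\Big(-\frac{\chi^4\Delta_0^2}{2\|g\|^2}\cdot\frac{L^2}N\Big).$$
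*Thus the SV solves Problem 2 for blind attacks, and its exponent is at least $cE(m)$ for every $m<1$. If $q_0+q_1=1$, $\pi_0=\pi_1$, and $L/\sqrt N\to\lambda\in(0,\infty)$, its worst-case error tends to the minimax limit $Q(\lambda\chi\Delta)$.*

*Proof.* Consider a pure attack with $L'\ge L$ legitimate robots. By (8), the sum $\sum_ig(X_i)$ has mean $L'\chi^2(2q_h-1)$ under $\mathcal H_h$, whatever the malicious reports are. Hoeffding's inequality gives the stated bound with $L'$ in place of $L$. The comparisons with $P^*$ and $E$ follow from Theorem 1.

For the last claim, pass to a subsequence. If $L'/\sqrt N\to\infty$, the error vanishes. If $L'=O(\sqrt N)$, the variance is $(1+o(1))N\chi^2$, and $|2q_h-1|=\Delta$. Then (F1) bounds both error probabilities by $Q(\lambda\chi\Delta)+o(1)$. Theorem 2 gives the matching lower bound. ∎

### B. Comparison with the A-GLRT

Let $\widehat T$ be the empirical law of the observations. The A-GLRT [1, Algorithm 2] chooses $\mathcal H_1$ exactly when $N(J_1(\widehat T)-J_0(\widehat T))>\tau$, where
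$$J_h(G)=\max_{r\in[0,1]}\sum_{a,y}G(a,y)\log\max\big\{\Lambda(a)q_h^y(1-q_h)^{1-y},\ r^y(1-r)^{1-y}\big\}.$$
This follows by dividing both maximized likelihoods by $\prod_ip_{\rm M}(\alpha_i)$.

**Proposition 3.** *Suppose that $\Lambda_{\max}\min\{q_1,1-q_0\}>1$. For every fixed $m<1$ sufficiently close to one, the error of the A-GLRT tends to one when $\lfloor mN\rfloor$ malicious robots always report the wrong hypothesis.*

*Proof.* The logarithms are bounded uniformly in $r$, so $J_h$ is Lipschitz. At $G=p_{\rm M}\otimes\mathrm{Ber}(1)$,
$$J_h(G)=\sum_ap_{\rm M}(a)\log\max\{\Lambda(a)q_h,1\}.$$
Since $q_1>q_0$ and $\Lambda_{\max}q_1>1$, we have $J_1(G)>J_0(G)$. Under $\mathcal H_0$, $\widehat T$ converges in probability to $(1-m)P_0+mG$. The strict inequality persists at this law when $m$ is close to one, so $P_{\rm FA}\to1$. The same argument at $p_{\rm M}\otimes\mathrm{Ber}(0)$ gives $P_{\rm MD}\to1$. ∎

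## VI. Numerical Results

We evaluate the bounds for the model used in the numerical study of [1]. There $\mathcal A=\{0,1\}$, $p_{\rm L}(1)=0.8$, $p_{\rm M}(1)=0.2$, $q_0=1-q_1=0.15$, and the priors are equal. Thus $\chi=1.5$, $\Delta=0.7$, and $m^*=14/19\approx0.737$. The SV gives weight $3$ to robots with trust value $1$ and weight $-0.75$ to the others.

Take blind attacks with $m=0.8$. In (2), choose $s=\frac12$ and $f_0(a,y)=w(a)(2y-1)$, where $e^{w(1)}=1.4$ and $e^{w(0)}=0.918$. Then $P_h[e^{f_h}]<0.8665$ and $\max_\kappa W_\kappa[e^{f_h}]=1.0144$, which gives $E(0.8)>0.017$.

For $N=500$ and $M=400$, Theorem 1 therefore bounds the worst-case error of the AST by $e^{-8.5}<0.03\%$. By Proposition 1, every tuning of the 2SA has worst-case error above $48\%$. If only $2\sqrt N$ robots are guaranteed to be legitimate, the minimax error tends to $Q(2.1)\approx1.8\%$.

## VII. Conclusion

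We determined the minimax error of trust-based hypothesis testing up to constant factors, uniformly in the number of robots and the number of malicious robots. We also found it up to a factor $1+o(1)$ when the legitimate proportion vanishes. In the model of [1], reliable detection is possible exactly when the number of legitimate robots grows faster than $\sqrt N$. This relies on a known law $p_{\rm M}$ and on attackers who cannot observe their own trust values. If they can, the critical proportion is $\Lambda_{\max}\Delta/(1+\Lambda_{\max}\Delta)$. We have not determined the exact leading constant when $M/N$ stays bounded away from one.

## References

[1] M. Cavorsi, O. E. Akgün, M. Yemini, A. Goldsmith, and S. Gil, "Exploiting trust for resilient hypothesis testing with malicious robots," arXiv:2303.04075, 2023. Journal version: *IEEE Trans. Robotics*, 2024.

[2] S. Marano, V. Matta, and L. Tong, "Distributed detection in the presence of Byzantine attacks," *IEEE Trans. Signal Process.*, vol. 57, 2009.

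[3] B. Kailkhura, Y. S. Han, S. Brahma, and P. K. Varshney, "Asymptotic analysis of distributed Bayesian detection with Byzantine data," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[4] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, vol. 38, 2022.

[5] W.-N. Chen and I.-H. Wang, "Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity," arXiv:1805.03554, 2018.

[6] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[7] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, vol. 9, 2015.

[8] F. G. S. L. Brandão, A. W. Harrow, J. R. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

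[9] E. Vera-Sigüenza and A. R. Esposito, "Finite sample bounds for composite hypothesis testing," arXiv:2608.28068, 2026.

[10] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[11] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[12] A. Abrardo, M. Barni, K. Kallas, and B. Tondi, "Optimum fusion of possibly corrupted reports for distributed detection in multi-sensor networks," arXiv:1503.05829, 2015.

[13] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," *Advances in Neural Information Processing Systems*, 2013.

[14] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, vol. 82, 2010.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006, ch. 11.
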